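# A parity law for linear complementarity problems and a stable bifurcation with no analytic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every non-degenerate linear complementarity problem of order two is topologically equivalent to a polynomial map. We show that order two is the limit. A stable problem of order three, the winner-take-all network with three units, is not topologically equivalent to any real analytic system, whatever the number of state variables. The reason is a parity law that an analytic model imposes on the signs of the principal minors. The law holds in every order, and for non-degenerate matrices of order three it is the only restriction on these signs. As an application, we determine the graphs whose networks of mutual inhibition, with weight two, have an analytic model.

## 1. Introduction

Smooth bifurcation theory owes much of its usefulness to normal forms. After a change of variables and parameters, the equilibria of a typical system are described locally by a polynomial (Golubitsky and Schaeffer, 1985).

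Castaños, Miranda-Villatoro and Franci (2019) began a parallel theory for linear complementarity problems (LCPs). They defined equivalence and stability, listed four stable planar classes, and designed a pitchfork from a non-smooth version of the pleat of Whitney (1955). Their later paper studies stability in arbitrary order (Miranda-Villatoro et al., 2021). For the closely related threshold-linear networks, Curto et al. (2020) described the bifurcations of three competing neurons by means of oriented matroids.

Each of the four planar classes is a polynomial singularity written in non-smooth coordinates. It is natural to ask whether this remains true in higher order. If it did, stable LCPs would produce no equilibrium bifurcations that are topologically new. We know of no earlier answer to this question.

We show that the correspondence already fails for

$$
W=\begin{bmatrix}1&2&2\\2&1&2\\2&2&1\end{bmatrix}. \tag{1}
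$$

This matrix is stable and has no analytic model (Theorem 11). Even its number of solutions cannot be reproduced, up to a homeomorphism of the parameters, by an analytic system whose solution set projects properly to the parameter space (Theorem 12). The general obstruction is a parity condition on eight principal minors (Theorem 10). It is sharp in three respects.

- Every non-degenerate LCP of order two has a polynomial normal form (Proposition 14).
- In order three, every pattern of non-zero signs allowed by the condition is attained by an LCP with a polynomial normal form (Theorem 15).
- Every LCP is topologically equivalent to a smooth map of any prescribed Gevrey order greater than one (Proposition 16).

For matrices $I+2A$, with $A$ the adjacency matrix of a graph, the condition is necessary and sufficient (Theorem 17).

The method comes from the topology of real algebraic sets. Sullivan (1971) proved that links in analytic sets have even Euler characteristic. Akbulut and King (1992) and Coste and Kurdyka (1992) found finer conditions, which McCrory and Parusiński (1997) organized into a calculus. We use their calculus. The set of all solutions of an LCP, as the input varies, is homeomorphic to $\mathbb R^n$ and gives no obstruction. We obtain one from the pairs of solutions that share an input.

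Section 2 collects the necessary facts on LCPs and constructible functions. Section 3 contains the parity law, the example, the sharpness results and the application to networks. Section 4 lists some open questions.

## 2. Preliminaries

### 2.1 Linear complementarity problems and their models

The LCP $(M,q)$, with $M\in\mathbb R^{n\times n}$, asks for $z,w\ge0$ such that $w=Mz+q$ and $w^\top z=0$. Put $x=w-z$ and $x^\pm=\max(\pm x,0)$. The problem becomes (Cottle et al., 2009)

$$
f_M(x):=x^+-Mx^-=q .
$$

For $\alpha\subseteq\{1,\dots,n\}$, consider the orthant where $x_i\le0$ for $i\in\alpha$ and $x_i\ge0$ otherwise. There $f_M$ is linear with determinant $\det M_{\alpha\alpha}$, the empty minor being $1$. The image of the orthant is the complementary cone $\operatorname{pos}C_M(\alpha)$, generated by the columns $-M_{\cdot i}$, $i\in\alpha$, and the unit vectors $e_i$, $i\notin\alpha$. We write

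$$
\sigma_M(\alpha)=\operatorname{sgn}\det M_{\alpha\alpha}.
$$

The matrix is *non-degenerate* if none of these signs is zero.

Two maps $f,F$ are *topologically equivalent* if $F\circ\psi=\varphi\circ f$ for some homeomorphisms $\psi,\varphi$. Following Castaños et al. (2019), two matrices $M,N$ are *LCP equivalent* if $f_M$ and $f_N$ are related in this way by a $\psi$ that permutes the orthants. A matrix is *stable* if it is LCP equivalent to all nearby matrices.

To compare an LCP with a smooth system we drop the condition on orthants. An *analytic system* is an equation $G(\xi,\lambda)=0$, where $G:\Omega\to\mathbb R^k$ is real analytic on an open set $\Omega\subseteq\mathbb R^m\times\mathbb R^n$. The numbers $m$ and $k$ are arbitrary. The solution set $X=G^{-1}(0)$ may be singular. Let $\pi(\xi,\lambda)=\lambda$.

**Definition 1.** An analytic system is an *analytic model* of $M$ if
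$$
\pi\circ\psi=\varphi\circ f_M\quad\text{on }U,
$$
where $U$ is an open neighborhood of $0\in\mathbb R^n$, $\psi:U\to X$ is a homeomorphism, and $\varphi$ is a homeomorphism between open subsets of $\mathbb R^n$. A *polynomial normal form* of $M$ is a polynomial map $F:\mathbb R^n\to\mathbb R^n$ that is globally topologically equivalent to $f_M$.

A polynomial normal form gives the analytic model $F(\xi)-\lambda=0$. Our negative results exclude analytic models, and our positive results construct polynomial normal forms.

The next lemma is a version of the gluing argument in Castaños et al. (2019, Section 3.1).

**Lemma 2.** Let $f:Y\to T$ and $F:Y'\to T'$ be continuous. Let $\{Y_i\}$ and $\{Y_i'\}$ be finite closed covers such that each $f|_{Y_i}$ and each $F|_{Y_i'}$ is a homeomorphism onto its image. Suppose that a homeomorphism $\varphi:T\to T'$ maps $f(Y_i\cap Y_j)$ onto $F(Y_i'\cap Y_j')$ for all $i,j$, including $i=j$. Then $F\circ\psi=\varphi\circ f$ for a homeomorphism $\psi$ with $\psi(Y_i)=Y_i'$.

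*Proof.* On $Y_i$ set $\psi=(F|_{Y_i'})^{-1}\circ\varphi\circ f$. If $x\in Y_i\cap Y_j$, then $\varphi(f(x))=F(x')$ for some $x'\in Y_i'\cap Y_j'$, and both formulas give $\psi(x)=x'$. Hence $\psi$ is continuous. Its inverse is built in the same way. ∎

The local structure of $f_M$ is given by Schur complements.

**Lemma 3.** Let $\alpha,J,\gamma$ partition $\{1,\dots,n\}$, with $\det M_{\alpha\alpha}\ne0$. Let $x_0$ be negative on $\alpha$, zero on $J$ and positive on $\gamma$. Put
$$
S=M_{JJ}-M_{J\alpha}M_{\alpha\alpha}^{-1}M_{\alpha J}.
$$
The germ of $f_M$ at $x_0$ is equivalent to the germ of $f_S\times\mathrm{id}$ at $0$ by piecewise affine homeomorphisms. Moreover, $\sigma_S(\beta)=\sigma_M(\alpha)\sigma_M(\alpha\cup\beta)$ for $\beta\subseteq J$.

*Proof.* Near $x_0$, the vector $y=f_M(x)$ satisfies
$$
y_\alpha=M_{\alpha\alpha}x_\alpha-M_{\alpha J}x_J^-,\qquad
y_\gamma=x_\gamma+M_{\gamma\alpha}x_\alpha-M_{\gamma J}x_J^- .
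$$
Thus $(x_J,y_\alpha,y_\gamma)$ are coordinates in the source. Eliminating $x_\alpha$ from the remaining rows gives
$$
y_J-M_{J\alpha}M_{\alpha\alpha}^{-1}y_\alpha=f_S(x_J). \tag{2}
$$
The statement on signs is Schur's determinant formula. ∎

### 2.2 Singularities of planar LCPs

Let $S\in\mathbb R^{2\times2}$ be non-degenerate. As $x$ turns through a quadrant, the argument of $f_S(x)$ moves monotonically through an angle smaller than $\pi$. The direction is given by the sign of the corresponding minor. A half-axis is a *fold ray* if this sign changes across it.

Let $2k$ be the number of fold rays and $d$ the degree of the induced map of the circle. Let $\eta$ be the number of ordered pairs $(\ell,\ell')$ of distinct rays such that $\ell$ is a fold ray and $f_S(\ell')=f_S(\ell)$.

**Lemma 4.** Every non-degenerate $S\in\mathbb R^{2\times 2}$ is of one of the following types.

| type | $k$ | $\lvert d\rvert$ | $\eta$ |
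|---|---|---|---|
| regular | 0 | 1 | 0 |
| fold | 1 | 0 | 0 |
| pleat | 1 | 1 | 2 |
| double fold | 2 | 0 | 4 |

*Proof.* If $k=0$, the total angle lies in $(0,4\pi)$. So $d=1$ and $f_S$ is a homeomorphism.

If $k=1$, the circle splits into two arcs of monotonicity. One of them has at most two quadrants and sweeps an angle $\omega<2\pi$. The other sweeps an angle smaller than $3\pi$ and congruent to $\omega$ modulo $2\pi$. If this angle is $\omega$, then $d=0$ and each fold ray is the only ray with its image. If it is $\omega+2\pi$, then $|d|=1$ and each fold ray shares its image with exactly one other ray.

If $k=2$, the signs alternate. The total angle lies in $(-2\pi,2\pi)$, so $d=0$. The argument has two local maxima and two local minima. Each maximum is adjacent to both minima, so the range of the argument is shorter than $\pi$. If the maxima are equal, each contributes $1$ to $\eta$. Otherwise the higher one contributes $0$ and the lower one contributes $2$. The minima contribute $2$ in the same way. ∎

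**Example 5.** The representatives $K,L,N,M$ of Castaños et al. (2019, Section 3.2) are, in this order, regular, a fold, a pleat and a double fold. Their running example $\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ is a pleat.

### 2.3 Constructible functions

A function on a real analytic manifold is *constructible* if it is a locally finite linear combination of indicators of subanalytic sets. We allow rational coefficients. The Euler integral $\int\theta\,d\chi$ gives weight $(-1)^j$ to an open $j$-cell. If an analytic map $\pi$ is proper on the support of $\theta$, then $\pi_*\theta(y)$ is the integral of $\theta$ over $\pi^{-1}(y)$. The *link* $\Lambda\theta(x)$ is the integral of $\theta$ over a small sphere centered at $x$. For an integer $j$, put

$$
B_j\theta=\begin{cases}\tfrac12\Lambda\theta,& j\text{ even},\\[2pt] \theta-\tfrac12\Lambda\theta,& j\text{ odd}.\end{cases}
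$$

We use the following standard facts (Schapira, 1991; McCrory and Parusiński, 1997).

- **(E1)** $\Lambda\pi_*\theta=\pi_*\Lambda\theta$.
- **(E2)** Let $h:Y\to Y'$ be a homeomorphism of closed subanalytic sets, and extend functions on these sets by zero. If $\theta$ and $\theta\circ h$ are both constructible, then $\Lambda(\theta\circ h)=(\Lambda\theta)\circ h$.
- **(E3)** $B_{j+1}(\theta\otimes\mathbf 1_{\mathbb R})=(B_j\theta)\otimes\mathbf 1_{\mathbb R}$.
- **(E4)** Suppose that near $x$ the function $\theta$ is supported on finitely many arcs issuing from $x$, with values $\theta_i$ on the open arcs. Then $B_1\theta(x)=\theta(x)-\frac12\sum_i\theta_i$.

In (E2) the map $h$ need not be subanalytic. Indeed, repeated use of $\mathbf 1_A=\mathbf 1_{\bar A}-\mathbf 1_{\bar A\setminus A}$ reduces the level sets of $\theta$ to closed sets $Z$. For $x\in Z$ one has $\Lambda\mathbf 1_Z(x)=1-\chi(Z,Z\setminus\{x\})$, which is a topological invariant.

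**Definition 6.** A function on an open set $T\subseteq\mathbb R^N$ is *analytically constructible* if every point has a neighborhood $T'$ on which it is a finite integer combination of functions $\pi_*\mathbf 1_Z$. Here $Z$ is an analytic manifold of pure dimension and $\pi:Z\to T'$ is proper and analytic.

Such functions are integer valued. The next proposition is the local analytic form of McCrory and Parusiński (1997, Lemma 2.4 and Theorem 2.5). Their statements concern algebraic sets, so we include the adaptation of their proof.

**Proposition 7.**

(a) Let $Z$ be an analytic manifold, and let $g:Z\to\mathbb R$ and $\pi:Z\to T$ be analytic. If $\pi$ is proper on $V=g^{-1}(0)$, then $\pi_*\mathbf 1_V$ is analytically constructible.

(b) Analytically constructible functions are closed under sums, differences, products, composition with analytic maps, and the operators $B_j$.

*Proof.* (a) We use induction on $\dim Z$. The components of $Z$ on which $g$ vanishes identically give a term of the required form, so we discard them. This settles dimension zero.

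Fix $y\in T$. We apply resolution of singularities (Hironaka, 1964; Bierstone and Milman, 1997) on a neighborhood $Z_0$ of the compact set $V\cap\pi^{-1}(y)$. It provides finitely many blow-ups, along closed analytic submanifolds of positive codimension, after which the preimage of $V$ is a finite union of closed smooth hypersurfaces crossing normally. By properness we may shrink $T$ so that $V\subseteq Z_0$.

A blow-up $\varpi$ along a center $C$ of codimension $c$ has fibers $\mathbb{RP}^{c-1}$ over $C$. Hence
$$
\varpi_*\mathbf 1_{\varpi^{-1}(V)}=\mathbf 1_V+\big(\chi(\mathbb{RP}^{c-1})-1\big)\mathbf 1_{V\cap C}.
$$
The set $V\cap C$ is the zero set of $g|_C$, so the induction hypothesis covers the last term. The same applies to each subsequent blow-up. After the last one, inclusion and exclusion writes the indicator of the preimage of $V$ in terms of intersections of the hypersurfaces. These intersections are manifolds, proper over $T$.

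(b) The product of $\pi_{1*}\mathbf 1_{Z_1}$ and $\pi_{2*}\mathbf 1_{Z_2}$ is the direct image of the zero set of $|\pi_1-\pi_2|^2$ in $Z_1\times Z_2$. For an analytic map $\rho$, the function $(\pi_*\mathbf 1_Z)\circ\rho$ is the direct image of $\{(z,t):\pi(z)=\rho(t)\}$ under $(z,t)\mapsto t$. Part (a) applies to both. Finally, $\Lambda\mathbf 1_Z$ equals $2\cdot\mathbf 1_Z$ if $\dim Z$ is odd and $0$ if it is even. By (E1), the class is closed under $\frac12\Lambda$. ∎

## 3. Main results

### 3.1 The parity law

For disjoint index sets $\alpha,J$, let $[\alpha,J]=\{\alpha\cup\beta:\beta\subseteq J\}$. We call this family a *square* if $|J|=2$ and a *cube* if $|J|=3$. A cube contains six squares.

**Definition 8.** A square $[\alpha,\{i,j\}]$ *alternates* if
$$
\sigma_M(\alpha)=-\sigma_M(\alpha\cup\{i\})=-\sigma_M(\alpha\cup\{j\})=\sigma_M(\alpha\cup\{i,j\})\ne0 .
$$
A cube is *odd* if its eight signs are non-zero and an odd number of its squares alternate.

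Let $S\in\mathbb R^{3\times3}$ be non-degenerate. Lemma 3 attaches a planar matrix $S_v$ to each of the six half-axes $v$. The half-axes correspond to the six squares, and $S_v$ is a double fold exactly when its square alternates. Let $p$ be the number of pleats and $h$ the number of double folds among the $S_v$.

The following lemma is a polyhedral relative of the cusp formulas of Thom (1956) and Quine (1978).

**Lemma 9.** $p\equiv h\pmod 2$.

*Proof.* Let $r$ be the number of regular $S_v$ and $\nu$ the number of negative principal minors of $S$. The map $f_S$ induces a map of the unit sphere, of some degree $D$. It sends the octant $\alpha$ onto a spherical triangle, with orientation $\sigma_S(\alpha)$ and angles $\omega_{\alpha,v}$. Adding the signed areas gives
$$
\sum_\alpha\sigma_S(\alpha)\Big(\sum_v\omega_{\alpha,v}-\pi\Big)=4\pi D .
$$
The angles at a vertex are seen by projecting along $f_S(v)$. By (2), the projected map is $f_{S_v}$ followed by a linear isomorphism. So the signed angles at $v$ add up to $2\pi d_v$, where $d_v$ is the degree of $S_v$ up to sign. Since $\sum_\alpha\sigma_S(\alpha)=8-2\nu$, we get $\sum_vd_v=2D+4-\nu$. Lemma 4 now gives
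$$
r+p\equiv\nu\pmod2 .
$$
Next, count the edges of the cube whose endpoints have different signs. Their number is congruent to $3\nu$ modulo $2$. Each edge lies in two squares, so their number also equals $\sum_vk_v=6-r+h$. Thus $r+h\equiv\nu\pmod 2$. ∎

**Theorem 10.** If $M\in\mathbb R^{n\times n}$ has an odd cube, then $M$ has no analytic model.

*Proof.* Suppose that $M$ has an odd cube $[\alpha,J]$ and an analytic model. The point $x_0$ of Lemma 3 can be taken in $U$. After shrinking $\Omega$, we obtain an analytic model of
$$
f=f_S\times\mathrm{id}_{\mathbb R^{n-3}},
$$
where $S$ is non-degenerate of order three and $h$ is odd.

Let $R(x,x')$ be the indicator of $f(x)=f(x')$, and $\Delta(x,x')$ the indicator of $x=x'$. Define successively
$$
\begin{aligned}
a(x)&=-(B_nR)(x,x), & \theta(x,x')&=a(x)\,(R-\Delta)(x,x'),\\
b(x)&=-(B_{n-1}\theta)(x,x), & c&=B_{n-2}\,b .
\end{aligned}\tag{3}
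$$
These functions are constructible because $f$ is piecewise linear.

Apply the same formulas to $\pi:X\to\mathbb R^n$. There $R$ and $\Delta$ are indicators of analytic zero sets in $\Omega\times\Omega$, so all four functions are analytically constructible by Proposition 7. By (E2), used at each step, the two sets of functions correspond under $\psi$ and $\psi\times\psi$. Therefore $b(0)$ and $c(0)$ are integers.

We now compute with $f$. The values $a(x)$, $b(x)$ and $c(x)$ depend only on the germ of $f$ at $x$. An identity factor $\mathbb R^j$ multiplies $R$ and $\Delta$ by the indicator of the diagonal of $\mathbb R^j\times\mathbb R^j$. By (E3) it can be deleted, provided that $n$ is replaced by $n-j$ in (3). We may thus assume $f=f_S$, and we may reduce further at each point by Lemma 3.

*No coordinate of $x$ is zero.* The reduced space is a point, so $a(x)=b(x)=0$.

*One coordinate of $x$ is zero.* The reduced map is a homeomorphism of the line or is equivalent to $t\mapsto|t|$. Accordingly, $R$ is the indicator of two or four rays issuing from the origin. By (E4), $a(x)=0$ in the first case and $a(x)=1$ in the second. In the reduced map, $a$ vanishes off the origin and the origin is alone in its fiber. So $\theta=0$ and $b(x)=0$.

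*Two coordinates of $x$ are zero.* Then $x$ lies on a half-axis $v$, and the reduced map is $f_{S_v}$. By the previous cases, off the origin $a$ is the indicator of the fold rays. The origin is again alone in its fiber. Hence $\theta$ is the indicator of $\eta(S_v)$ open rays in $\mathbb R^2\times\mathbb R^2$, and (E4) gives $b(x)=\eta(S_v)/2$. By Lemma 4, this is $1$ for a pleat, $2$ for a double fold, and $0$ otherwise.

Thus $b$ is supported on the axes. One more use of (E4) gives
$$
c(0)=b(0)-\tfrac12(p+2h).
$$
So $p$ is even. Since $h$ is odd, this contradicts Lemma 9. ∎

### 3.2 A stable LCP without an analytic model

The solutions $z$ of the LCP $(W,q)$, with $W$ as in (1), are the equilibria of the winner-take-all network
$$
\dot z_i=-z_i+\Big(-q_i-2\sum_{j\ne i}z_j\Big)^+,\qquad i=1,2,3 .
$$
The same network with two units is the pleat of Example 5.

**Theorem 11.** The matrix $W$ is stable, and no matrix sufficiently close to $W$ has an analytic model.

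*Proof.* The principal minors of orders $0,1,2,3$ equal $1,1,-3,5$. The three squares containing $\{1,2,3\}$ alternate, and the other three do not. The signs persist under small perturbations, so Theorem 10 gives the second assertion.

To prove stability we describe the cones. Let $\mathbf e=(1,1,1)^\top$. Every $q$ can be written uniquely as
$$
q=u-2s\,\mathbf e,\qquad \min_iu_i=0 .
$$
Put $g_i=-W_{\cdot i}=e_i-2\mathbf e$ and $u(\alpha)=\sum_{i\in\alpha}u_i$. The coefficient vector of $q$ in the generators of $\operatorname{pos}C_W(\alpha)$ is $u+\tau\mathbf e$, where
$$
(2|\alpha|-1)\,\tau=2\big(s-u(\alpha)\big). \tag{4}
$$
It is non-negative exactly when $\tau\ge0$. So the cone is $\{s\le0\}$ for $\alpha=\emptyset$, and $\{s\ge u(\alpha)\}$ otherwise.

Let $\{i,j,k\}=\{1,2,3\}$. The region $\{u_i=0,\ 0\le s\le u_j+u_k\}$ is the cone over the quadrilateral $e_je_kg_kg_j$. Its diagonals cross transversally along the ray through
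$$
m_i=e_j+g_k=e_k+g_j .
$$
They cut the region into four simplicial cones. These twelve cones, together with $\operatorname{pos}(e_1,e_2,e_3)$ and $\operatorname{pos}(g_1,g_2,g_3)$, form a complete simplicial fan.

Let $W'$ be close to $W$, with generators $g_i'$. By transversality, $\operatorname{pos}(e_j,g_k')$ and $\operatorname{pos}(e_k,g_j')$ meet along the ray through some $m_i'$ close to $m_i$. The fourteen perturbed cones still form a complete fan. Let $\varphi$ be linear on each cone of the original fan, with $e_i\mapsto e_i$, $g_i\mapsto g_i'$ and $m_i\mapsto m_i'$. Then $\varphi$ is a homeomorphism.

It maps every proper face of a complementary cone of $W$ onto the corresponding face for $W'$. Being close to the identity on the unit sphere, it also matches the cones themselves. Lemma 2, applied to the orthants, shows that $W$ and $W'$ are LCP equivalent. ∎

The obstruction can be detected from the number of solutions alone. Let $N(q)$ be the number of distinct solutions of the LCP $(W,q)$.

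**Theorem 12.** Let $\varphi$ be a homeomorphism from an open neighborhood of $0\in\mathbb R^3$ onto an open set $T\subseteq\mathbb R^3$. There is no analytic system with $\Omega\subseteq\mathbb R^m\times T$ and $\pi:X\to T$ proper that has exactly $N(q)$ solutions at $\lambda=\varphi(q)$ for every $q$ in this neighborhood.

*Proof.* Suppose that there is one. Then $N\circ\varphi^{-1}=\pi_*\mathbf 1_X$ is analytically constructible. Put $\kappa=-B_3(N^2)$. By Proposition 7 and (E2), the number $\Lambda(\kappa N)(0)$ is even.

We compute it from (4). Each $\alpha$ with $\tau>0$ gives one solution. Two sets $\alpha$ with $\tau=0$ give the same solution exactly when they agree on the support of $u$. If $u_i=0$ and $u_j,u_k>0$, this yields
$$
N=4+\operatorname{sgn}(s-u_j)+\operatorname{sgn}(s-u_k)+\operatorname{sgn}(s-u_j-u_k).
$$
If $u_k$ is the only positive entry, then $N$ equals $1,3,4,7$ for $s\le0$, $0<s<u_k$, $s=u_k$, $s>u_k$, respectively. If $u=0$, then $N=1$ for $s\le0$ and $N=7$ for $s>0$.

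On the unit sphere, $N$ is therefore locally constant outside a graph with fifteen arcs and nine vertices. Across each arc it takes three consecutive values $t-1,t,t+1$. By (E3), $-2\kappa$ is the Euler integral of $N^2$ over a small circle in the sphere. Each crossing of the circle with an arc contributes
$$
t^2-\tfrac12\big((t-1)^2+(t+1)^2\big)=-1 .
$$
So $\kappa$ is half the number of branches of the graph at the point. We obtain the following values.

| cell | $e_i$ | $m_i$ | $g_i$ | arc $e_jm_i$ | arc $m_ig_j$ | arc $g_jg_k$ |
|---|---|---|---|---|---|---|
| number of cells | 3 | 3 | 3 | 6 | 6 | 3 |
| $N$ | 1 | 3 | 4 | 2 | 4 | 6 |
| $\kappa$ | 1 | 2 | 2 | 1 | 1 | 1 |

Hence $\Lambda(\kappa N)(0)=3(1+6+8)-(12+24+18)=-9$, which is odd. ∎

The matrix $W$ is a feedback interconnection, in the sense of Castaños et al. (2019), of the pleat with the scalar LCP $M=1$. Interconnection can therefore destroy analytic models. It can never remove an odd cube, because the matrices being connected remain principal submatrices. In particular, for each $n\ge3$ there is a non-empty open set of matrices without analytic models. In large random networks they are the rule.

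**Corollary 13.** Let $M\in\mathbb R^{n\times n}$ have unit diagonal and independent off-diagonal entries with a fixed common law whose support contains $2$. There is $\varepsilon>0$, independent of $n$, such that $M$ has an odd cube, and hence no analytic model, with probability at least $1-(1-\varepsilon)^{\lfloor n/3\rfloor^2}$.

*Proof.* A given principal $3\times3$ submatrix has the signs $\sigma_W$ with some probability $\varepsilon>0$. Let $k=\lfloor n/3\rfloor$, and label three disjoint groups of $k$ indices by $\mathbb Z/k$. The $k^2$ triples $(i,j,i+j)$, with one index from each group, pairwise share at most one index. Their submatrices are therefore independent. ∎

### 3.3 Sharpness of the obstruction

We first show that the order of $W$ cannot be lowered.

**Proposition 14.** Every non-degenerate $S\in\mathbb R^{2\times2}$ has a polynomial normal form. According to the type of $S$, it is the identity, the fold $(p,t^2)$, the Whitney pleat $P(p,t)=(p,t^3-3pt)$, or
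$$
(u^2+u^4+\epsilon v^3,\ v^2+v^4+\delta u^3),\qquad \epsilon,\delta\in\{0,1\}. \tag{5}
$$

*Proof.* The regular case is clear. In the other cases we apply Lemma 2. The images of the polynomial pieces will be bounded by curves that issue from the origin and meet each circle about the origin once. Distinct curves will meet only at the origin. Any equally numerous family of rays can be mapped onto them, preserving cyclic order, by a homeomorphism that is piecewise affine in the angle on each circle.

*Fold.* The two sectors between the fold rays map homeomorphically onto one sector of angle $\omega<2\pi$. Their intersection maps onto its boundary. We match them with the half-planes $t\ge0$ and $t\le0$.

*Pleat.* Put $\rho=\sqrt{p^+}$. The map $P$ sends the sets
$$
\{t\le-\rho\},\qquad\{p\ge0,\ |t|\le\rho\},\qquad\{t\ge\rho\}
$$
homeomorphically onto
$$
\{y\le2\rho^3\},\qquad\{p\ge0,\ |y|\le2\rho^3\},\qquad\{y\ge-2\rho^3\}. \tag{6}
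$$
The pairwise intersections go to the two branches of the cusp and to the half-axis $\{p\le0,\ y=0\}$.

For $f_S$, measure angles in the target so that the long arc sweeps $[0,2\pi+\omega]$. Cut this arc at $\pi+\omega/2$. The three resulting sectors of the source map homeomorphically onto the angular intervals
$$
[\pi+\omega/2,\,2\pi+\omega],\qquad[0,\omega],\qquad[0,\,\pi+\omega/2].
$$
Send the rays at angles $0$, $\omega$ and $\pi+\omega/2$ to the lower branch, the upper branch and the half-axis. This matches these intervals with (6), and it matches the images of the intersections.

*Double fold.* On a closed quadrant use the coordinates $U=u^2+u^4$ and $V=v^2+v^4$. Then (5) becomes
$$
(U\pm\epsilon\beta(V),\ V\pm\delta\beta(U)),\qquad\text{where }\beta(u^2+u^4)=|u|^3 .
$$
Here $0\le\beta'=3|u|/(2+4u^2)\le 3/4$. Extend $\beta$ by zero to negative arguments. The displayed map is the identity plus a contraction, so it is a homeomorphism of the plane. It sends the quadrant onto the region of $\{y_1+y_2\ge0\}$ between the curves $(U,\pm\delta\beta(U))$ and $(\pm\epsilon\beta(V),V)$. All four choices of signs occur.

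Likewise, $f_S$ sends each quadrant onto the sector between a minimum and a maximum of the argument, and all four pairs occur. Take $\delta=0$ exactly when the minima are equal, and $\epsilon=0$ exactly when the maxima are equal. The curves and the rays then match. ∎

Castaños et al. (2019) use signs of minors to organize the planar classes. In order three, Theorem 10 extracts everything that the signs of the non-zero principal minors can rule out.

**Theorem 15.** Let $\sigma$ assign $\pm1$ to the subsets of $\{1,2,3\}$, with $\sigma(\emptyset)=1$. Some matrix $M$ with $\sigma_M=\sigma$ has a polynomial normal form if, and only if, an even number of squares alternate.

*Proof.* Necessity is Theorem 10. For sufficiency, it is enough to find a continuous map that is linear on each octant, has Jacobian signs $\pm\sigma$, and is equivalent to a polynomial map. A linear change of the target then turns it into some $f_M$. We are free to permute and reflect the source coordinates.

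*Case 1: at least two squares alternate.* We claim that in some direction all four edges of the cube carry a sign change. This is clear if two opposite squares alternate. Otherwise, two alternating squares share an edge, say in direction $1$. Then three edges in this direction carry a sign change. If the fourth did not, the two squares containing it would not alternate, and exactly one of the two squares perpendicular to it would. There would be three alternating squares, contrary to assumption.

By the claim, the signs are those of $(|x_1|,f_S(x_2,x_3))$ for a planar $S$. Every planar sign pattern is available: take diagonal entries $\pm1$ and off-diagonal product $\pm2$. Proposition 14 completes this case.

*Case 2: no square alternates.* View the octants as the faces of an octahedron. Each vertex meets zero or two edges across which the sign changes. These edges therefore form disjoint cycles. There are at most two cycles, since there are six vertices. If there is none, take the identity.

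If there is one cycle, it bounds two triangulated discs. A triangulated disc has a straight-line embedding with its boundary vertices at the corners of any prescribed strictly convex polygon (Tutte, 1963; Floater, 2003). Embed both discs in the same polygon in the plane $y_3=1$, with the same boundary map, and extend linearly over each octant. The two halves of $\mathbb R^3$ map homeomorphically onto the same convex cone, with opposite orientations. By Lemma 2 the map is equivalent to $(x_1,x_2,x_3^2)$.

If there are two cycles, they bound opposite faces, which we take to be the positive and negative octants. Consider
$$
\begin{aligned}
f(x)&=(|x_1|-|x_3|,\ |x_2|-|x_3|,\ x_1+x_2+x_3),\\
F(x)&=(x_1^2-x_3^2,\ x_2^2-x_3^2,\ x_1+x_2+x_3).
\end{aligned}
$$
The Jacobian of $f$ is $3$ on these two octants and $-1$ on the others. It remains to show that $f$ and $F$ are equivalent.

Write the first two target coordinates as $(u_1-u_3,u_2-u_3)$, with $\min_i u_i=0$. Cover the source by twelve closed sets, each obtained by choosing an index $i$ with $|x_i|$ minimal and the signs of the other coordinates $x_j,x_k$. For either map, $(u_j,u_k,t)\in\mathbb R_+^2\times\mathbb R$, with $t=x_i$, are coordinates on such a set. The last components of $f$ and $F$ are
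$$
t\pm(u_j+|t|)\pm(u_k+|t|)\qquad\text{and}\qquad t\pm\sqrt{u_j+t^2}\pm\sqrt{u_k+t^2}.
$$
For opposite signs, both are increasing bijections in $t$. For signs $(+,+)$, both are convex and proper in $t$, with a unique minimizer that depends continuously on $u$. Their minimum values $\mu_f(u)$ and $\mu_F(u)$ are continuous, and positive except at $u=0$. For signs $(-,-)$ the situation is symmetric, with maximum values $-\mu_f(u)$ and $-\mu_F(u)$. Split the sets with equal signs at the extremum. Each map is then a homeomorphism on each piece.

Let $\varphi$ preserve $u$ and send $\pm\mu_f(u)$ to $\pm\mu_F(u)$, acting affinely between these values and by translations outside. It matches the images of the pieces and of the splitting surfaces.

Two of the original twelve sets meet only over points $u$ with at least two zero entries. Over such a point the extrema are at $t=0$, and every piece has value $\pm\mu$ at $t=0$. The intersections consist of these points and of the half-lines $t\ge0$ or $t\le0$. The same half-lines are shared for $f$ and for $F$, and their images run in the same directions. So $\varphi$ matches the images of all intersections, and Lemma 2 applies. ∎

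Finally, analyticity cannot be weakened on the Gevrey scale, where it corresponds to order one.

**Proposition 16.** For every $M$ and every $\gamma>1$, the map $f_M$ is topologically equivalent to a $C^\infty$ map of Gevrey order $\gamma$. If $M$ has an odd cube, no $C^\infty$ germ equivalent to the germ of $f_M$ at $0$ is topologically equivalent to any of its Taylor polynomials.

*Proof.* The function $\rho(t)=t\exp(-|t|^{-1/(\gamma-1)})$ is an increasing homeomorphism of $\mathbb R$. Its parts $\rho^\pm$ are of Gevrey order $\gamma$ (Rodino, 1993). Applying $\rho$ to each coordinate turns $f_M$ into $\rho^+(x)-M\rho^-(x)$. The second assertion follows from Theorem 10. ∎

Smooth versions of the winner-take-all bifurcation thus exist, but none is finitely determined, even topologically.

### 3.4 Classification of networks with mutual inhibition

Let $A$ be the adjacency matrix of a simple graph $\Gamma$, and put $M_\Gamma=I+2A$. One edge gives the pleat and a triangle gives $W$. All principal minors of $M_\Gamma$ are odd integers, so $M_\Gamma$ is non-degenerate.

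**Theorem 17.** The following statements are equivalent.

1. $M_\Gamma$ has an analytic model.
2. $M_\Gamma$ has no odd cube.
3. Every connected component of $\Gamma$ is a single vertex or a complete bipartite graph.
4. $f_{M_\Gamma}$ is topologically equivalent to a product of Whitney pleats and an identity map.

*Proof.* Statement 4 implies 1, and 1 implies 2 by Theorem 10.

Assume 2. Then $\Gamma$ has no triangle. Suppose that it has an induced path $1,2,3,4$. The minors on the cube $[\{2\},\{1,3,4\}]$ are as follows.

| index set | 2 | 12 | 23 | 24 | 123 | 124 | 234 | 1234 |
|---|---|---|---|---|---|---|---|---|
| minor | 1 | −3 | −3 | 1 | −7 | −3 | −7 | 5 |

Only the square $[\{2,4\},\{1,3\}]$ alternates, so the cube is odd. Hence $\Gamma$ has no induced path on four vertices. A shortest odd cycle would be a triangle or contain such a path, so $\Gamma$ is bipartite. Two non-adjacent vertices on opposite sides of a component would be at distance at least three, which again gives such a path. This proves 3.

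Assume 3. The map $f_{M_\Gamma}$ is a product over the components, and a single vertex gives the identity. So let $\Gamma$ be complete bipartite. Write the variables on its two sides as $u-s\mathbf e$ and $v-t\mathbf e$, where $\mathbf e$ is a vector of ones and $\min_i u_i=\min_j v_j=0$. The pair $w=(u,v)$ ranges over a space homeomorphic to $\mathbb R^{n-2}$. With the same coordinates in the target, the map is
$$
(w,s,t)\mapsto\big(w,\ s+H_w(t),\ t+K_w(s)\big),
$$
where
$$
H_w(t)=2\sum_j(t-v_j)^+,\qquad K_w(s)=2\sum_i(s-u_i)^+ .
$$
Both functions vanish on the negative half-line and have slope at least $2$ on the positive one.

Replace the source coordinate $s$ by $p=s+H_w(t)$. The map becomes $(w,p,t)\mapsto(w,p,y)$, with
$$
y=t+K_w\big(p-H_w(t)\big).
$$
Define the continuous function $\tau=\tau(w,p)\ge0$ by $H_w(\tau)=p^+$. The slope of $y$ in $t$ is $1$ for $t<0$ and for $t>\tau$, and at most $-3$ in between. Thus the sets
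$$
\{t\le0\},\qquad\{p\ge0,\ 0\le t\le\tau\},\qquad\{t\ge\tau\}
$$
map homeomorphically onto
$$
\{y\le K_w(p)\},\qquad\{p\ge0,\ \tau\le y\le K_w(p)\},\qquad\{y\ge\tau\}.
$$
We have $\tau<K_w(p)$ for $p>0$, and both vanish for $p\le0$.

Let $\varphi$ preserve $(w,p)$ and send $\tau$ and $K_w(p)$ to $-2(p^+)^{3/2}$ and $2(p^+)^{3/2}$, acting affinely between these values and by translations outside. This homeomorphism matches the three images with (6), and it matches the images of the intersections. By Lemma 2 the map is equivalent to $\mathrm{id}\times P$. ∎

## 4. Discussion and future directions

The correspondence between non-degenerate LCPs and polynomial singularities is complete in the plane and fails robustly in order three. A smoothing of the winner-take-all network by analytic sigmoids can approximate its equilibria, but it cannot reproduce their topological dependence on the three inputs near the organizing center. A classification of stable LCPs in higher order must therefore include classes that appear in no list of analytic singularities.

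Two questions remain open. Theorem 15 concerns sign patterns, and we have not proved that every stable matrix of order three without an odd cube has an analytic model. We also do not know whether new obstructions appear in every order. Iterating the step from $a$ to $b$ in (3) gives natural candidates.
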